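# The Price of Exploring without Rewards in Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare two kinds of learners in an episodic Markov decision process with $S$ states, $A$ actions and unknown rewards. A *reward-aware* learner may use observed rewards to steer its exploration. A *reward-agnostic* learner sees them only after exploration ends. In the worst case over transition kernels, the two are known to be about equally efficient. We determine how far apart they can be on a fixed kernel with worst-case rewards: the largest ratio of their sample complexities is $\sqrt S$, up to logarithmic factors. On every kernel, one exploration policy obtained from a convex program comes within a factor $O(\sqrt S\log(SA))$ of every reward-aware learner, apart from a lower-order term. This factor does not depend on the horizon. Conversely, we give a kernel on which reward-agnostic learners need $\Omega(SA/\varepsilon^2)$ episodes, while one intermediate look at the rewards reduces this to $\widetilde O(\sqrt S A/\varepsilon^2)$.

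## 1 Introduction

Much recent work in reinforcement learning separates exploration from reward (Jin et al., 2020; Zhang et al., 2020; Ménard et al., 2021; Li et al., 2024; Ridel and Cohen, 2026). The learner first collects trajectories, and only afterwards receives the reward information from which it computes a policy. For a single task, this separation is essentially free in the minimax sense (Li et al., 2024).

That conclusion concerns the hardest transition kernel, on which every learner must examine nearly every state-action pair. A given environment may be much easier. We therefore fix the kernel, keep the worst case over rewards, and ask: *by what factor can reward feedback reduce the number of episodes needed to find a near-optimal policy?*

Since rewards are worst-case, the learner cannot count on large gaps that allow early elimination. In a multi-armed bandit, for instance, uniform sampling is optimal up to a logarithm. For general kernels, a two-point lower bound and a union bound over the $A^S$ policies limit the leading-order gain to $O(S\log A)$. To our knowledge, neither a better limit nor any polynomial gain was known.

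**Motivating Example:** A company knows how users move through its support dialogue, but needs human raters to score the responses. It can log all sessions and send them for rating at once, or it can wait for ratings before deciding what to log next. Our question is how many sessions the second procedure can save.

### 1.1 Our Contributions

**1.** We show that a convex program $\Lambda$ determines the reward-agnostic sample complexity of every kernel, up to logarithms and a lower-order term (Theorems 1 and 3). The lower bound covers randomized designs.

**2.** Our main result is that reward-aware learners improve on $\Lambda/\varepsilon^2$ by at most a factor $O(\sqrt S)$ in the leading term (Theorem 4). This factor depends on neither the horizon nor the number of actions.

**3.** We construct kernels that attain the factor $\sqrt S$ up to logarithms, for every $A\ge2$ (Theorem 5). Two batches suffice, and the horizon is two when $A\ge2\sqrt S$.

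**4.** Up to horizon factors, the comparison persists when the reward-agnostic learner does not know the kernel and its competitor does (Theorem 2).

### 1.2 Additional Related Work

| Description | Reference |
|---|---|
| Reward-agnostic exploration, worst case over kernels | Zhang et al. (2020); Li et al. (2024); Ridel and Cohen (2026) |
| Bounds depending on both kernel and rewards | Wagenmaker and Jamieson (2022); Al-Marjani et al. (2023); Narang et al. (2024) |
| Convex reward-independent design for two stages | Madhavan et al. (2024) |
| Polynomial gain from adaptivity in linear bandits | Maiti et al. (2026) |
| Largest gain from reward feedback on a tabular kernel | **This work** |

Designs that minimize a width are due to Katz-Samuels et al. (2020) and Wagenmaker et al. (2021), and $\Lambda$ is a Rademacher version of their criterion. Madhavan et al. (2024) minimize a criterion of the form $\max_q\sum_s q_s/\sqrt{\rho_s}$ and prove it tight for a family of deterministic kernels. We use that criterion in Lemma 7. The log-barrier design goes back to Kiefer and Wolfowitz (1960), and is applied to exploration by Li et al. (2024) and Ridel and Cohen (2026).

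The closest separation is that of Maiti et al. (2026), who construct a linear bandit in which adaptivity gives a polynomial gain. Their learner estimates optimal values, through Euclidean norms, before learning an optimal action. Our separation shares that plan. In a tabular MDP, however, the learner cannot measure arbitrary linear forms, and every action added to help exploration brings an unknown reward of its own. We estimate values by multilevel Monte Carlo (Giles, 2008), which Giles and Goda (2019) applied to averages of maxima.

## 2 Notations and Preliminaries

**Model:** The states are partitioned into $H$ layers, and $S$ is their *total* number. Each state has $A\ge2$ actions, and $i=(s,a)$ denotes a state-action pair. The kernel $P$ specifies the initial distribution and the transitions from each layer to the next. Every state is reachable. A visit to $i$ yields an independent Bernoulli reward with unknown mean $r_i\in[0,1]$. The learner knows $P$, except in Theorem 2.

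**Occupancies:** Let $q^\pi_i$ be the probability that policy $\pi$ visits $i$. These vectors form a polytope $\Omega$, defined by the flow constraints, and each point of $\Omega$ is realized by a Markov policy. If $N_i$ counts the visits to $i$ in $T$ episodes, then $\mathbb E N/T\in\Omega$ for every learner. Products and powers of vectors are taken coordinatewise. Define
$$V(x)=\max_{q\in\Omega}\langle q,x\rangle,\qquad w(x)=\mathbb E\,V(\xi x),$$
where $\xi$ has independent uniform $\pm1$ entries. The function $V$ is monotone, subadditive and positively homogeneous.

**Learners:** A reward-aware learner chooses each action using its internal randomness and everything observed so far. A reward-agnostic learner may use all of this except the rewards. After $T$ episodes, either learner uses all the data, including rewards, to output a policy. We write $\hat q$ for its occupancy.

**Simple Regret:** The regret of a learner is
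$$\mathrm{Regret}_T=\sup_{r}\ \mathbb E\big[V(r)-\langle\hat q,r\rangle\big].$$
Let $N_{\rm aw}(P,\varepsilon)$ and $N_{\rm ag}(P,\varepsilon)$ be the least $T\ge1$ for which a learner of the respective kind has regret at most $\varepsilon$. The symbols $c$, $C$ and $O(\cdot)$ involve only absolute constants.

## 3 Main Algorithm and its Analysis

The parameter governing our bounds is
$$\Lambda=\min_{\rho\in\Omega,\ \rho>0}\ w\big(\rho^{-1/2}\big)^2 .\tag{1}$$
This is a convex program (Lemma 1).

> **Algorithm 1: WidthExplore**
> 1. Let $\rho^*$ solve (1), and let $\sigma$ maximize $\sum_i\log\sigma_i$ over $\Omega$.
> 2. Run the policy with occupancy $\rho=(\rho^*+\sigma)/2$ for $T$ episodes.
> 3. Let $\hat r_i$ be the empirical mean reward at $i$, or $1/2$ if $i$ was not visited.
> 4. Return an optimal policy for $\hat r$.

**Theorem 1.** On every kernel, WidthExplore satisfies
$$\mathrm{Regret}_T\le C\left(\sqrt{\frac{\Lambda\log(SA)}{T}}+\frac{SA\log(SA)}{T}\right).$$

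A standard optimistic scheme achieves the same dependence on $\Lambda$ without knowing the kernel.

**Theorem 2.** Let $\iota=\log(SAHT)$. There is a reward-agnostic learner that does not know $P$ and, on every kernel, satisfies
$$\mathrm{Regret}_T\le CH^2\left(\sqrt{\frac{\Lambda\iota}{T}}+\frac{S^2A\iota^2}{T}\right).$$

The proofs are in Appendices B and C.

## 4 Analysis of the Lower Bounds

We first show that $\Lambda$ is the right parameter for reward-agnostic learners.

**Theorem 3.** On every kernel, every reward-agnostic learner satisfies
$$\mathrm{Regret}_T\ge\frac{1}{8\lceil\log_2(4SA)\rceil}\left(\sqrt{\frac\Lambda T}-\frac{SA}{T}\right).$$

Our main theorem says that reward feedback is worth at most a $\sqrt S$-fold increase in the budget.

**Theorem 4.** On every kernel, every reward-aware learner satisfies
$$\mathrm{Regret}_T\ge\frac1{400}\left(\sqrt{\frac{\Lambda}{n}}-\frac{SA}{n}\right),\qquad\text{where } n=\sqrt S\,T.$$

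The proof turns a given learner into a design for $n$ episodes and perturbs the rewards at the noise level of that design. In $T$ episodes, the learner can resolve the perturbation at only $O(\sqrt S)$ states. A two-point argument shows that so few states cannot contribute much more value than the learner's regret. Hence the whole perturbation has small value, and the design is good.

Perturbing all pairs at once would give the factor $\sqrt{SA}$, and treating layers separately would introduce powers of $H$. We avoid both losses with a Bellman recursion that uses the *second-best* action at each state, coupled to the design by a fixed-point argument. Appendix D proves both theorems.

## 5 Tightness of the Lower Bound

Let $b\ge2$ be a power of two, and put $H=1+\lceil\log_A(2b)\rceil$. The last layer of the *grid kernel* consists of the cells of a $b\times b$ grid. A *line* is a row or a column.

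The earlier layers form a deterministic $A$-ary tree. It has $J=A^{H-1}$ action sequences, which we call *paths*, and $2b\le J<2bA$. Assign a line to each path so that every line is used. The last action of a path leads to a uniformly random cell of its line. The tree has fewer than $4b$ states, so $b^2\le S\le b^2+4b$.

**Theorem 5.** For the grid kernel and every $0<\varepsilon<1/32$,
$$N_{\rm ag}\ge \frac{c\,SA}{\varepsilon^2},\qquad N_{\rm aw}\le\frac{C\sqrt S\,A\log^5(SA)}{\varepsilon^2}.$$
The reward-aware learner consults the rewards only once before exploration ends.

Exploring a random column supplies a random cell from every row. This lets the learner estimate the best achievable value of every line without finding the best actions at most cells. It then learns those actions on one line only. Appendix E gives the proof.

**Corollary 6.** For every kernel and $\varepsilon\in(0,1]$,
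$$N_{\rm ag}(P,\varepsilon)\le C\log(SA)\left(\sqrt S\,N_{\rm aw}(P,\varepsilon)+\frac{SA}{\varepsilon}\right).$$
For all $S\ge12$ and $A\ge2$, taking the supremum over kernels with at most $S$ states, $A$ actions and any horizon,
$$\frac{c\sqrt S}{\log^5(SA)}\ \le\ \sup_P\ \limsup_{\varepsilon\to0}\frac{N_{\rm ag}(P,\varepsilon)}{N_{\rm aw}(P,\varepsilon)}\ \le\ C\sqrt S\log(SA).$$

*Proof.* A learner can ignore extra episodes, so Theorem 4 applies with $T=\max\{N_{\rm aw},\lceil\sqrt SA/\varepsilon\rceil\}$. It gives $\sqrt{\Lambda/n}\le401\varepsilon$, and hence
$$\Lambda/\varepsilon^2\le C\big(\sqrt S\,N_{\rm aw}+SA/\varepsilon\big).\tag{2}$$
Theorem 1 now gives the first claim. Since $\Lambda>0$, (2) also shows that $SA/\varepsilon=o(N_{\rm aw})$ as $\varepsilon\to0$, which gives the upper bound on the ratio. The lower bound is Theorem 5 with the largest admissible $b$. ∎

By (2), the learner of Theorem 2 needs only $\widetilde O\big(H^4(\sqrt S\,N_{\rm aw}+S^2A/\varepsilon)\big)$ episodes.

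## 6 Conclusions

On a fixed tabular kernel with worst-case rewards, the largest saving from reward feedback is a factor $\widetilde\Theta(\sqrt S)$ in the leading term of the sample complexity. We have not determined the exact logarithmic factors, or whether the additive term in Corollary 6 and the horizon factors in Theorem 2 are needed in the stated form. It also remains open whether a few batches are nearly as good as full adaptivity on every kernel.

## A Nature of the Optimization Problems

**Lemma 1.** The function $w$ is nonnegative, convex, positively homogeneous and nondecreasing in each $|x_i|$. Program (1) is convex, and its minimum is attained and positive.

*Proof.* Convexity and homogeneity are inherited from $V$. A convex function that is even in each coordinate is nondecreasing in each $|x_i|$, so also $w\ge w(0)=0$. Composition with the convex maps $\rho_i\mapsto\rho_i^{-1/2}$, followed by squaring, therefore preserves convexity.

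Some policy avoids $i$, so zeroing the other coordinates gives $w(x)\ge\frac12|x_i|\max_q q_i$. Thus the objective is positive and diverges as any $\rho_i\to0$. ∎

**Lemma 2.** For positive weights $\alpha$, the function $\sum_i\alpha_i\log\sigma_i$ has a unique maximizer $\sigma\in\Omega$. It is positive, continuous in $\alpha$, and satisfies
$$V(\alpha/\sigma)\le\sum_i\alpha_i.$$

*Proof.* The polytope contains a positive point and the objective is strictly concave. The inequality is the first-order condition $\sum_i\alpha_i(q_i-\sigma_i)/\sigma_i\le0$. It keeps $\sigma$ bounded away from zero, locally uniformly in $\alpha$. Continuity then follows from compactness and uniqueness. ∎

**Lemma 3.** Let $\rho\in\Omega$ be positive, let $n>0$, and put $\theta=\min\{1,(n\rho)^{-1/2}\}$. Then
$$\sqrt{\Lambda/n}\le w(\theta)+\frac{V(1/\rho)}{4n}.$$

*Proof.* For $y\ge0$ we have $0\le y-\min\{1,y\}\le y^2/4$. Apply this to $y=(n\rho_i)^{-1/2}$, and use subadditivity and monotonicity of $V$. ∎

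## B Proof of Theorem 1

Put $e=\hat r-r$. The returned policy loses at most $V(e)+V(-e)$. Each $N_i$ is binomial with mean $n_i=T\rho_i$. Let $Z=\{i:N_i<n_i/2\}$.

**Pairs in $Z$.** Lemma 2 gives $V(1/\rho)\le2SA$, so
$$V(\pm e1_Z)\le V(1_Z)\le\frac{2SA}{T}\max_{i\in Z}n_i,$$
where an empty maximum is zero. By the Chernoff bound, the maximum exceeds $u$ with probability at most $SAe^{-u/8}$. Its expectation is therefore $O(\log(SA))$.

**Pairs outside $Z$.** Condition on all states and actions. The errors $e_i$ for $i\notin Z$ are independent and centered. Let $e'$ be a conditionally independent copy, and put $X=\max_{i\notin Z}\sqrt{n_i}\,|e_i-e_i'|$. Hoeffding's inequality gives $\mathbb EX=O(\sqrt{\log(SA)})$. By symmetrization and Lemma 1,
$$\mathbb EV(\pm e1_{Z^c})\le\mathbb E\,w\big((e-e')1_{Z^c}\big)\le\mathbb EX\cdot w\big((T\rho)^{-1/2}\big)\le\mathbb EX\sqrt{2\Lambda/T}.$$
Adding the two contributions proves the theorem. ∎

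## C Proof of Theorem 2

**Lemma 7.** Every $q\in\Omega$ satisfies $\sum_i\sqrt{q_i}\le H\sqrt{8\Lambda}$.

*Proof.* Fix a layer, and let sums over $s$ range over it. Write $q_s=\sum_aq_{s,a}$, and let $\rho$ solve (1). At each state, at least two actions have $\rho_{s,a}\le\rho_s/(A-1)\le2\rho_s/A$. Reduce these coordinates of $\rho^{-1/2}$ to $\sqrt{A/(2\rho_s)}$, and zero all others. The maximum of two random signs has mean $1/2$, so Lemma 1 gives
$$\sqrt\Lambda\ge\sqrt{A/8}\ \max_{q\in\Omega}\sum_s q_s/\sqrt{\rho_s}.$$
Let $q^*$ attain $\Phi=\max_q\sum_s\sqrt{q_s}$. By Cauchy–Schwarz,
$$\Phi^2\le\sum_s\frac{q^*_s}{\sqrt{\rho_s}}\cdot\sum_s\sqrt{\rho_s}\le\sqrt{8\Lambda/A}\ \Phi.$$
Thus the layer contributes at most $\sqrt A\,\Phi\le\sqrt{8\Lambda}$ to $\sum_i\sqrt{q_i}$. ∎

The rest follows the optimistic analyses of Azar et al. (2017) and Ménard et al. (2021).

**The learner.** At a pair visited $k$ times, let $\hat P$ and $\hat r$ be the empirical estimates, and put
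$$\eta(k)=C\big(H\sqrt{\iota/k}+H^2S\iota/k\big),\qquad \eta(0)=\infty.$$
We suppress the pair in the notation. Before each episode, compute by backward induction
$$W(s)=\max_a\min\{H,\ 3\eta+(1+1/H)\hat PW\},$$
and play the maximizing actions. This uses no rewards.

At the end, draw $t$ uniformly from $\{1,\dots,T\}$. Using the data preceding episode $t$, compute $\bar v(s)=\max_a\min\{H,\hat r+\eta+\hat P\bar v\}$ and return its greedy policy $\pi$.

**The good event.** Let $v^*$ and $v^\pi$ be the true value functions. With probability at least $1-1/T$, for all pairs and all counts $1\le k\le T$,
$$|\hat r-r|+|(\hat P-P)v^*|\le\eta,$$
$$|(\hat P-P)f|\le\min\{Pf,\hat Pf\}/H+\eta\quad\text{for all }f\in[0,H]^S.$$
The first line is Hoeffding's inequality. For the second, Bernstein's inequality gives $|\hat P(s')-P(s')|\le P(s')/(2H)+O(H\iota/k)$ for each next state. Sum this against $f$, and rearrange to bound $Pf$ by $2\hat Pf+O(H^2S\iota/k)$.

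**The regret.** On this event, induction gives $\bar v\ge v^*$. At the action $\pi(s)$,
$$\begin{aligned}\bar v(s)-v^\pi(s)&\le\hat r-r+\eta+\hat P(\bar v-v^\pi)+(\hat P-P)v^*-(\hat P-P)(v^*-v^\pi)\\&\le3\eta+(1+1/H)\hat P(\bar v-v^\pi).\end{aligned}$$
Hence $v^*-v^\pi\le\bar v-v^\pi\le W$. At the exploring action, $W(s)\le\min\{H,5\eta\}+(1+1/H)^2PW$. Unrolling this inequality and averaging over $t$ bounds the regret by
$$\frac HT+\frac{e^2}{T}\,\mathbb E\sum_i\sum_{k<N_i}\min\{H,5\eta(k)\}\le\frac CT\Big(H\sqrt\iota\sum_i\sqrt{\mathbb EN_i}+H^2S^2A\iota^2\Big).$$
Lemma 7, applied to $\mathbb EN/T$, completes the proof. ∎

## D Lower Bounds

Fix a learner with budget $T$, and let $\varepsilon$ be its regret. The *transcript* includes its internal randomness. For $x\in[-1,1]^{SA}$, *instance $x$* has mean rewards $\frac12+\frac x4$. All occupancies have total mass $H$, so on instance $x$,
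$$V(x)\le4\varepsilon+\mathbb E\langle\hat q,x\rangle.\tag{3}$$
We will use the Bernoulli divergence bound
$$\mathrm{kl}\big(\tfrac12,\tfrac12+\tfrac u4\big)=-\tfrac12\log(1-u^2/4)\le u^2/6\qquad(|u|\le1).\tag{4}$$
Let $\rho^0=\mathbb EN/T$ on instance $0$. Call a vector *thin* if it is nonzero on at most one action per state.

### D.1 Three information bounds

**Lemma 8.** Every thin $x\in[-1,1]^{SA}$ satisfies
$$V(x)\le20\varepsilon\Big(1+T\sum_i\rho^0_ix_i^2\Big)^{1/2}.$$

*Proof.* By homogeneity, it suffices to show $V(x)\le20\varepsilon$ when $T\sum_i\rho_i^0x_i^2\le1$. By (4) and Pinsker's inequality, the transcript laws on instances $\pm x$ are then each within total variation $1/\sqrt{12}$ of the law on instance $0$.

Put $\Delta=V(x)+V(-x)$. The losses $V(x)-\langle\hat q,x\rangle$ and $V(-x)+\langle\hat q,x\rangle$ are nonnegative and sum to $\Delta$. Adding (3) for $x$ and $-x$ gives
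$$8\varepsilon\ge\Delta(1-2/\sqrt{12})\ge0.4\Delta.$$
Some policy avoids the support of $x$, so $V(-x)\ge0$ and $V(x)\le\Delta\le20\varepsilon$. ∎

**Lemma 9.** Let $\theta\in[0,1]^{SA}$, and draw the instance $x=\xi\theta$. Then $m_i=\mathbb E[\xi_i\mid\text{transcript}]$ satisfies $\mathbb Em_i^2\le\theta_i^2\,\mathbb EN_i/4$.

*Proof.* The prior and the likelihood factor over pairs. The posterior mean of $\xi_i$ is therefore a martingale, started at zero, that moves only when a reward at $i$ is observed. Code that reward as $Y=\pm1$, and put $u=\theta_i/2$. If the current mean is $m$, then $Y$ has probability $(1+umY)/2$ and the new mean is $(m+uY)/(1+umY)$. The increment has variance
$$\frac{u^2(1-m^2)^2}{1-u^2m^2}\le u^2.$$
Sum over the observations. ∎

**Lemma 10.** At each state, independently draw an action $z_s$ with probabilities $p_{s,a}\le1/2$. Let $\gamma\in[0,1]^{SA}$, and use the instance $x_{s,a}=\gamma_{s,a}1\{z_s=a\}$. Define
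$$K=\{(s,a):\Pr(z_s=a\mid\text{transcript})>3/4\}.$$
Then $1_K$ is thin, and $\mathbb E|K|\le34\sum_ip_i\gamma_i^2\,\mathbb EN_i$.

*Proof.* Thinness is immediate. Fix $s$ and omit it from subscripts. Let $\mathbb P$ be the transcript law under the prior, and let $\mathbb Q$ be the law with the perturbation at $s$ removed. Let $L_a(t)$ be the likelihood ratio of mean $\frac12+\frac{\gamma_a}4$ against mean $\frac12$ for the rewards observed at $(s,a)$ in the first $t$ episodes. Then $d\mathbb P/d\mathbb Q=\bar L=\sum_ap_aL_a$, and the posterior probability of $a$ is $p_aL_a/\bar L$.

Define
$$G=\sum_ap_a(L_a-1-\log L_a)\ \ge\ \sum_ap_a(\sqrt{L_a}-1)^2.$$
The triangle inequality gives
$$\big|\sqrt{\bar L}-1\big|\le\sqrt G,\qquad\sqrt{p_aL_a}\le\sqrt{1/2}+\sqrt G.$$
If $G\le1/144$, then $\bar L\ge(11/12)^2$, and every posterior probability is at most $(\sqrt{1/2}+1/12)^2(12/11)^2<3/4$. If $G>1/144$, then $\bar L\le169G$.

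Let $\tau$ be the first $t$ with $G(t)>1/144$, or $T$ if there is none. Optional stopping under $\mathbb Q$ and (4) give
$$\begin{aligned}\mathbb P(K\text{ contains a pair at }s)&\le\mathbb E_{\mathbb Q}\big[\bar L(\tau)1\{G(\tau)>1/144\}\big]\\&\le169\,\mathbb E_{\mathbb Q}G(\tau)\le\frac{169}6\sum_ap_a\gamma_a^2\,\mathbb E_{\mathbb Q}N_a(\tau).\end{aligned}$$

Consider the event that $t\le\tau$ and episode $t$ visits $(s,a)$. It is determined before the reward of that visit is seen. At that moment the density is $\bar L(t-1)\ge(11/12)^2$. Summing over $t$ gives $\mathbb E_{\mathbb Q}N_a(\tau)\le(12/11)^2\,\mathbb E_{\mathbb P}N_a$. Since $\frac{169}6(12/11)^2<34$, summing over states finishes the proof. ∎

### D.2 Proof of Theorem 3

For a reward-agnostic learner, $\mathbb EN=T\rho^0$ on every instance. Take $\sigma$ from Algorithm 1, and put
$$\rho=(\rho^0+\sigma)/2,\qquad\theta=\min\{1,(T\rho)^{-1/2}\}.$$

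For any $0\le\theta'\le\theta$, draw the instance $\xi\theta'$. Lemma 9 gives $\mathbb Em_i^2\le1/2$. The states and actions are independent of $\xi$ and of the reward noise. Conditionally on them, the $m_i$ are therefore independent and symmetric. By (3),
$$w(\theta')\le4\varepsilon+\mathbb EV(\theta'm)=4\varepsilon+\mathbb E\,w(\theta'|m|).$$

Start from $\theta^{(0)}=\theta$, and apply this inequality $k=\lceil\log_2(4SA)\rceil$ times, each time replacing $\theta'$ by the random vector $\theta'|m|$. Then $\mathbb E(\theta_i^{(k)}/\theta_i)^2\le2^{-k}$, so
$$\mathbb E\max_i\theta^{(k)}_i/\theta_i\le\sqrt{SA2^{-k}}\le1/2.$$
Lemma 1 yields $w(\theta)\le4k\varepsilon+w(\theta)/2$, that is, $w(\theta)\le8k\varepsilon$. Apply Lemma 3 with $V(1/\rho)\le2SA$. ∎

### D.3 Proof of Theorem 4

Recall that $n=\sqrt S\,T$.

**Step 1: a fixed point.** Let $\mathcal P$ be the compact convex set of vectors $p\in[0,\frac12]^{SA}$ with $\sum_ap_{s,a}=1$ at every state. Given $p\in\mathcal P$, let $\sigma$ be the design of Lemma 2 with weights $p_i+1/A$, which sum to $2S$. Put
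$$\rho=(\rho^0+\sigma)/2,\qquad\theta=\min\{1,(n\rho)^{-1/2}\}.$$

Define a function $U$ on states by backward induction. Write $P_{s,a}U$ for its expectation at the next state, taken to be zero in the last layer. Let
$$y_{s,a}=\theta_{s,a}+P_{s,a}U,\qquad U(s)=\max\Big\{y_s^{(2)},\ \max_aP_{s,a}U\Big\},$$
where $y_s^{(2)}$ is the second largest of the $y_{s,a}$, counted with multiplicity.

The vector $y$ is continuous in $p$. Hence the correspondence $p\mapsto\arg\max_{p'\in\mathcal P}\langle p',y\rangle$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point, which we call $p$ from now on. Optimality of $p$ implies
$$p_{s,a}>0\ \Rightarrow\ y_{s,a}\ge y_s^{(2)},\qquad\qquad y_{s,a}>y_s^{(2)}\ \Rightarrow\ p_{s,a}=\tfrac12.\tag{5}$$
Indeed, if either implication failed, mass could be moved to an action with larger $y_{s,a}$.

**Step 2: consequences of the design.** Under any prior on instances, $\mathbb EN/T\in\Omega$. Since $\theta_i^2\le2/(n\sigma_i)$, Lemma 2 gives
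$$\sum_ip_i\theta_i^2\,\mathbb EN_i\le\frac{2T}{n}V(p/\sigma)\le4\sqrt S.\tag{6}$$
Also, $T\rho_i^0\theta_i^2\le2/\sqrt S$. For any random thin $u\in[-1,1]^{SA}$, apply Lemma 8 to each realization of $\theta u$. Jensen's inequality then gives
$$\mathbb EV(\theta u)\le20\varepsilon\Big(1+\frac2{\sqrt S}\,\mathbb E\|u\|_2^2\Big)^{1/2}.\tag{7}$$

**Step 3: splitting the width.** Put $\beta_{s,a}=U(s)-P_{s,a}U\ge0$, and let $U_0$ be the mean of $U$ under the initial distribution. Telescoping along an episode shows that
$$\langle q,\beta\rangle=U_0\qquad\text{for every }q\in\Omega.\tag{8}$$
Let $D=\{i:\theta_i>\beta_i\}$. A pair in $D$ has $y_{s,a}>U(s)\ge y_s^{(2)}$. Thus $1_D$ is thin, and $p_i=1/2$ on $D$ by (5). Since $\theta\le\beta$ outside $D$,
$$w(\theta)\le w(\theta1_D)+U_0.\tag{9}$$

**Step 4: bounding $w(\theta1_D)$.** Draw the instance $\xi\theta1_D$. The posterior mean $m$ of Lemma 9 is supported on $D$, so it is thin. By that lemma and (6),
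$$\mathbb E\|m\|_2^2\le\frac12\sum_{i\in D}p_i\theta_i^2\,\mathbb EN_i\le2\sqrt S.$$
Conditioning on the transcript in (3), and then using (7), gives
$$w(\theta1_D)\le4\varepsilon+\mathbb EV(\theta m)\le(4+20\sqrt5)\varepsilon\le49\varepsilon.$$

**Step 5: bounding $U_0$.** Draw $x$ as in Lemma 10, with probabilities $p$ and with $\gamma=\min\{\theta,\beta\}$. Then $0\le x\le\beta$. Every state has an action at which $x$ equals $\beta$:

- If $U(s)=\max_aP_{s,a}U$, a maximizing action has $\beta_{s,a}=0$.
- Otherwise $U(s)=y_s^{(2)}$. By (5), $y_{s,z_s}\ge U(s)$, so $\theta_{s,z_s}\ge\beta_{s,z_s}$ and the action $z_s$ works.

By (8), $V(x)=U_0$ for every realization. On the other hand, the definition of $K$ gives
$$\mathbb E[\langle\hat q,x\rangle\mid\text{transcript}]\le\tfrac34\langle\hat q,\gamma\rangle+\tfrac14\langle\hat q,\gamma1_K\rangle\le\tfrac34U_0+\tfrac14V(\theta1_K).$$
Lemma 10 and (6) give $\mathbb E|K|\le136\sqrt S$. By (3) and (7),
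$$U_0\le16\varepsilon+\mathbb EV(\theta1_K)\le(16+20\sqrt{273})\varepsilon\le347\varepsilon.$$

**Conclusion.** By (9), $w(\theta)\le396\varepsilon$. Lemma 2 gives $V(1/\sigma)\le2SA$, so $V(1/\rho)\le4SA$. Lemma 3 now yields $\sqrt{\Lambda/n}\le396\varepsilon+SA/n$. ∎

## E Proof of Theorem 5

### E.1 Reward-agnostic learners

The expected visit counts do not depend on the rewards, so some fixed row receives at most $T/b$ visits in expectation. Apply Lemma 10 with $p_i=1/A$, taking $\gamma_i=g$ on this row and $\gamma_i=0$ elsewhere, where
$$g=\min\big\{1,\sqrt{b^2A/(68T)}\big\}.$$
Then $\mathbb E|K|\le34g^2T/(bA)\le b/2$.

We have $V(x)=g$. No policy visits a cell with probability greater than $1/b$, so
$$\mathbb E\langle\hat q,x\rangle\le g\Big(\frac34+\frac{\mathbb E|K|}{4b}\Big)\le\frac{7g}8.$$
By (3), the regret is at least $g/32$. Regret at most $\varepsilon<1/32$ therefore requires $T\ge b^2A/(68\cdot32^2\varepsilon^2)$.

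### E.2 The reward-aware learner

Let $M$ be a power of two, to be chosen below. Put $B=\min\{b,M\}$, $L=\log_2B$ and $\kappa=\lceil\log(4b^3)\rceil$. For levels $l=0,\dots,L$, put
$$k_l=B/2^l,\qquad m_l=M/k_l.$$

To *probe* a line at level $l$, follow a path to that line for $8\kappa bAm_l$ episodes, cycling through the actions at each cell. Keep the first $m_l$ rewards of each cell-action pair, padding with zeros if necessary. Let $F_j(s)$ be the largest of the $A$ empirical means at cell $s$, each computed from the first $j$ rewards of this probe. The probe reports
$$Y_0(s)=F_{m_0}(s),\qquad\text{or}\qquad Y_l(s)=F_{m_l}(s)-F_{m_{l-1}}(s)\quad(l\ge1).$$

> **Algorithm 2: GridExplore**
> 1. Independently for each level $l$, draw a uniform set $\mathcal C_l$ of $k_l$ columns and a uniform set of $k_l$ rows. Probe each at level $l$. Also play every path $M$ times.
> 2. For each row $R$, use the column probes to compute
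> $$\hat f(R)=\sum_{l=0}^L\frac1{k_l}\sum_{C\in\mathcal C_l}Y_l(R\cap C).$$
> Treat columns symmetrically, using the row probes.
> 3. Select the path that maximizes its empirical reward in the tree plus $\hat f$ of its line.
> 4. Probe that line afresh at level $L$. Return the selected path and the empirically best action at each cell of its line.

Only Step 4 collects data in a way that depends on rewards. With $\ell=\log(bA)$, the number of episodes is
$$(2L+3)\,8\kappa bAM+JM=O(\ell^2bAM).$$

**Padding is rare.** There are at most $4B$ probes, each covering $b$ cells. By the Chernoff bound, a cell in a level-$l$ probe receives fewer than $Am_l$ visits with probability at most
$$e^{-\kappa Am_l}\le e^{-\kappa}e^{-m_0}\le\frac1{4b^3m_0}.$$
So padding occurs with probability at most $1/(bm_0)\le1/M$. At a cost of $H/M$ in regret, we may analyze the coupled learner whose probes always receive complete independent samples.

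**Estimating the lines.** Let $f(s)=\max_ar_{s,a}$, and let $f(R)$ be its average over a line $R$. Call $X$ *$v$-subgaussian* if $\mathbb Ee^{tX}\le e^{vt^2/2}$ for all $t$. Hoeffding's inequality gives
$$\Pr(|F_j(s)-f(s)|>u)\le2Ae^{-2ju^2}.$$
It follows that:

- $\mathbb E|F_j(s)-f(s)|=O(\sqrt{\ell/j})$;
- $Y_l(s)-\mathbb EY_l(s)$ is $O(\ell/m_l)$-subgaussian;
- $|\mathbb EY_l(s)|=O(\sqrt{\ell/m_l})$ for $l\ge1$.

Fix a row $R$. The expectations telescope and $m_L=M$, so
$$\mathbb E\hat f(R)=\frac1b\sum_{s\in R}\mathbb EF_M(s)=f(R)+O(\sqrt{\ell/M}).$$

The fluctuation at level $l$ has two parts. Given $\mathcal C_l$, the reward noise is an average of $k_l$ independent centered terms. It is $O(\ell/M)$-subgaussian because $k_lm_l=M$.

The other part is the error from averaging $\mathbb EY_l(s)$ over the sampled cells instead of the whole row. For $l\ge1$, it is $O(\ell/M)$-subgaussian by Hoeffding's inequality for sampling without replacement. For $l=0$, it vanishes if $B=b$. Otherwise $k_0=M$ and $\mathbb EY_0(s)\in[0,1]$, so the same bound holds.

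The $L+1=O(\ell)$ levels are independent, so $\hat f(R)-\mathbb E\hat f(R)$ is $O(\ell^2/M)$-subgaussian. The same is true for columns. Taking the maximum over the $2b$ lines,
$$\mathbb E\max_R|\hat f(R)-f(R)|=O\big(\ell^{3/2}/\sqrt M\big).$$

**The regret.** The optimal value is the maximum, over paths, of the mean reward in the tree plus $f$ of the assigned line. The largest error in the tree rewards has expectation $O(\sqrt{H\log J/M})=O(\ell/\sqrt M)$. Step 3 therefore loses $O(\ell^{3/2}/\sqrt M)$ in expectation. Step 4 uses $M$ fresh samples per action and loses a further $O(\sqrt{\ell/M})$.

Choosing $M=\Theta(\ell^3/\varepsilon^2)$ gives regret at most $\varepsilon$ with $O(bA\ell^5/\varepsilon^2)$ episodes. Since $b^2\le S\le3b^2$, this and Section E.1 prove the theorem. ∎
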